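# How Long Does the Posterior Take to Collapse after Learning Rate Decay?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent PAC-Bayesian account of robust overfitting rests on the collapse of the SGD posterior after a learning rate decay. Its closed forms require gradient noise that commutes with the Hessian, which makes the posterior degenerate whenever the noise has low rank. We determine the course of the collapse for noise of rank $r$ in dimension $m\gg r\ln m$. For momentum SGD on a quadratic loss, under any non-increasing schedule between two fixed rates, the log-determinant of the posterior covariance is governed by an energy problem on the stability region of the optimizer. The resulting formula bounds the remaining collapse from below for every noise covariance with a nondegenerate posterior, and it is exact to leading order for generic noise. After a single drop to rate $\eta$ with momentum $\mu$, the loss settles at a dimension-free rate. The posterior, however, stays asymptotically singular to its new equilibrium for about $2(1-\mu)\operatorname{Tr}(\mathbf H^{-1})/(\eta r)$ steps, and for generic noise it then converges abruptly.

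## 1 Introduction

Adversarial training (Madry et al., 2018) responds to a learning rate decay on two time scales. The robust loss improves almost at once, and test robustness then erodes over many epochs. The second effect is known as robust overfitting (Rice et al., 2020).

Xu and Zhang (2026) study it by inserting the law of the SGD iterate into a PAC-Bayesian bound. Two terms compete: the curvature-weighted variance $\operatorname{Tr}(\mathbf H\boldsymbol\Sigma)$ falls after the decay, while $-\ln\det\boldsymbol\Sigma$ rises as the posterior collapses. When the noise covariance $\mathbf C$ commutes with the Hessian $\mathbf H$, the modes decouple and both terms relax at the same exponential rates.

At a given parameter, however, minibatch noise lies in the span of the per-example gradients. Its rank is at most the sample size, which is usually far below the number of parameters. Commuting noise of this kind gives $\det\boldsymbol\Sigma=0$, so the bound can be finite only because of correlations between modes. This leads to our question: *when these correlations are what gives the posterior its volume, how long does the collapse take?*

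**Contributions.** We first compare the transient covariance with a weighted integral over complex curvatures (Section 3). We then obtain the leading term of $\ln\det\boldsymbol\Sigma$, relative to equilibrium, along the whole transient (Section 4.1). The total collapse has order $m^2/r$, against order $m$ in the commuting model. For step decay we prove a total variation cutoff and identify its time, which is essentially twice the *sum* of the relaxation times of all modes, divided by the noise rank (Section 4.2). Section 5 evaluates the formulas in an example.

## 2 Related Work

**SGD Dynamics.** Mandt et al. (2017) interpret stationary SGD as a posterior. Liu et al. (2021) derive the stationary covariance equation of momentum SGD for general noise. The closest work is that of Xu and Zhang (2026), whose model we adopt. They give a general covariance recursion and evaluate the transient log-determinant under commutativity.

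**Low-Rank Gramians.** The SGD covariance is a block of a controllability Gramian. Eigenvalue decay for Gramians with few inputs was proved by Penzl (2000), Antoulas et al. (2002), and Beckermann and Townsend (2017). Olshevsky (2016) bounds the smallest finite-horizon eigenvalue through logarithmic capacity. These estimates concern time-invariant systems. We compare Gramians along a changing schedule and obtain matching bounds.

**Cutoff.** For Ornstein–Uhlenbeck processes, cutoff is known for products (Lachaud, 2005), in the small-noise limit (Barrera et al., 2021), and for hypoelliptic families with controlled condition numbers (Miclo and Patie, 2021). There the cutoff time is a logarithmic factor times the slowest relaxation time. Ours is polynomial in $m/r$ and involves the whole spectrum. We know of no earlier version of Theorem 4.2 or Theorem 4.4.

**Tools.** Energy problems with external fields are classical (Saff and Totik, 1997). Beckermann and Kuijlaars (2001) apply them to conjugate gradients, under a separation condition similar to ours. Lemma A.1 is a ratio asymptotic in the spirit of Kuijlaars and Van Assche (1999). Identity (5) is the standard all-pass completion of systems theory (see Glover, 1984). Lemma 3.6 uses the distance-to-a-subspace method of Rudelson and Vershynin (2008).

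## 3 Bounding the Posterior Covariance via the Stability Region

### 3.1 Preliminaries

**Notation.** Fix a momentum $\mu\in[0,1)$, learning rates $\eta_0>\eta_\infty>0$, an interval $\Lambda=[\lambda_-,\lambda_+]\subset(0,2(1+\mu)/\eta_0)$, and $T>0$. Constants $c>0$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on these parameters and on any subscripts. Limits are taken as $m\to\infty$. Hermitian matrices are compared in the Loewner order, and $\|\cdot\|$ is the Euclidean or operator norm.

Suppose the empirical adversarial loss is quadratic, with minimizer $\boldsymbol w^*$ and Hessian $\mathbf H=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, where $\lambda_i\in\Lambda$. With $\boldsymbol x_t=\boldsymbol w_t-\boldsymbol w^*$, momentum SGD reads

$$\boldsymbol h_t=\mu\boldsymbol h_{t-1}+\mathbf H\boldsymbol x_{t-1}+\boldsymbol\xi_{t-1},\qquad \boldsymbol x_t=\boldsymbol x_{t-1}-\eta_t\boldsymbol h_t,\tag{1}$$

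where the $\boldsymbol\xi_t$ are independent $\mathcal N(\mathbf 0,\mathbf C)$ vectors. For $t\le0$ the process is stationary with $\eta_t=\eta_0$. Afterwards, $\eta_0\ge\eta_1\ge\eta_2\ge\dots\ge\eta_\infty$. *Step decay* means $\eta_t=\eta_\infty$ for all $t\ge1$.

Let $\mathcal Q_k=\mathcal N(\boldsymbol w^*,\boldsymbol\Sigma_k)$ be the law of $\boldsymbol w_k$, and let $\mathcal Q_\infty=\mathcal N(\boldsymbol w^*,\boldsymbol\Sigma_\infty)$ be the stationary law at rate $\eta_\infty$. For prior variance $\sigma_{\mathcal P}^2$ and a parameter $\beta>0$, the part of Xu and Zhang's bound that depends on $k$ is

$$\frac12\operatorname{Tr}(\mathbf H\boldsymbol\Sigma_k)+\frac{\operatorname{Tr}\boldsymbol\Sigma_k}{2\beta\sigma_{\mathcal P}^2}-\frac1{2\beta}\ln\det\boldsymbol\Sigma_k.\tag{2}$$

Our lower bounds need only the first of the following two assumptions.

**Assumption 3.1** (Low-Rank Noise). *We have $\mathbf C=\mathbf L\mathbf L^\top$ with $\mathbf L\in\mathbb R^{m\times r}$, and $\boldsymbol\Sigma_\infty\succ0$. The ratio $N=\lceil m/r\rceil$ satisfies $N/\ln m\to\infty$.*

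**Assumption 3.2** (Generic Noise). *The rows of $\mathbf L$ have arbitrary positive lengths and independent, uniformly distributed directions. The eigenvalues are deterministic and do not cluster:*

$$\lim_{\delta\to0}\ \limsup_{m\to\infty}\ \max_i\ \frac1m\sum_{j\ne i:\ |\lambda_j-\lambda_i|<\delta}\ln\frac1{|\lambda_j-\lambda_i|}=0.$$

The quantiles of any bounded density satisfy the eigenvalue condition. The condition on $\mathbf L$ holds if $\mathbf C$ is the empirical second moment of $r$ independent $\mathcal N(\mathbf 0,\mathbf H)$ gradients. Such noise is perfectly aligned with the Hessian in expectation.

For $u\in\mathbb C$, let $z(u)$ be a root of largest modulus of $z^2-(1+\mu-u)z+\mu$, and set $\rho(u)=-\ln|z(u)|$. Thus $\rho(\eta\lambda)$ is the relaxation rate of a mode with curvature $\lambda$. The next lemma (Appendix A.1) records what happens at these rates.

**Lemma 3.3** (Fast Relaxation). *Consider step decay and fix $0<\rho_-<\min_{\lambda\in\Lambda}\rho(\eta_\infty\lambda)$. For every $\mathbf C\neq\mathbf 0$,*

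$$\frac{|\operatorname{Tr}(\mathbf H\boldsymbol\Sigma_k)-\operatorname{Tr}(\mathbf H\boldsymbol\Sigma_\infty)|}{\operatorname{Tr}(\mathbf H\boldsymbol\Sigma_\infty)}+\frac{W_2^2(\mathcal Q_k,\mathcal Q_\infty)}{\operatorname{Tr}\boldsymbol\Sigma_\infty}=O_{\rho_-}(e^{-2\rho_-k}),$$

*where $W_2$ is the Wasserstein distance. If $\mathbf C\succ0$ commutes with $\mathbf H$, then also $\ln\det\boldsymbol\Sigma_k-\ln\det\boldsymbol\Sigma_\infty=O_{\rho_-}(me^{-2\rho_-k})$.*

### 3.2 Relating the Covariance to Complex Curvatures

From now on Assumption 3.1 is in force. The *stability region* at rate $\eta$ is the ellipse

$$\Omega(\eta)=\{\zeta:\rho(\eta\zeta)>0\}=\Big\{x+iy:\ 2x>\frac{\eta x^2}{1+\mu}+\frac{\eta(1+\mu)y^2}{(1-\mu)^2}\Big\}.\tag{3}$$

Put $\Omega=\Omega(\eta_\infty)$ and $\Omega_0=\Omega(\eta_0)$. These ellipses are nested, and their boundaries touch only at $0$. The crescent $X=\Omega\setminus\Omega_0$ consists of the curvatures that the decay makes stable. It contains no eigenvalue of $\mathbf H$.

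Let $\varphi$ map $\Omega$ conformally onto the unit disc, taking real points to real points. Since $\partial\Omega$ is analytic, $\varphi$ extends univalently across it. The Green function of $\Omega$ is

$$G(\zeta,\zeta')=\ln\left|\frac{1-\varphi(\zeta)\overline{\varphi(\zeta')}}{\varphi(\zeta)-\varphi(\zeta')}\right|.$$

The spectrum and the schedule enter through two potentials:

$$U(\zeta)=\frac1r\sum_{i=1}^mG(\zeta,\lambda_i),\qquad V_k(\zeta)=\sum_{t=1}^k\max\{\rho(\eta_t\zeta),0\}.\tag{4}$$

With $\boldsymbol\Phi=\varphi(\mathbf H)$, define

$$\mathbf S=\sum_{j\ge0}\boldsymbol\Phi^j\mathbf C\boldsymbol\Phi^j,\qquad\mathbf R(\zeta)=\mathbf L^\top(\varphi(\zeta)\mathbf I-\boldsymbol\Phi)^{-1},\qquad\mathbf Y(\zeta)=\mathbf R(\zeta)\mathbf S^{-1/2}.$$

The following three lemmas, proven in Appendices A.2–A.4, treat the equilibrium, the transient, and generic noise in turn.

**Lemma 3.4** (Stationary Covariance). *We have $\mathbf S\asymp\boldsymbol\Sigma_\infty$. There is an $r\times r$ matrix function $\boldsymbol\Psi$ on $\Omega\setminus\Lambda$ such that*

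$$\mathbf Y(\zeta)\mathbf Y(\zeta')^*=\frac{\boldsymbol\Psi(\zeta)\boldsymbol\Psi(\zeta')^*-\mathbf I}{1-\varphi(\zeta)\overline{\varphi(\zeta')}},\qquad|\det\boldsymbol\Psi(\zeta)|=e^{rU(\zeta)}.\tag{5}$$

*Moreover, $\|\mathbf Y(\zeta)\|^2=O(m)$ for $\zeta\in\overline\Omega$ within distance $1/m$ of $\partial\Omega$.*

**Lemma 3.5** (Transient Covariance). *The following hold uniformly over schedules and $0\le k\le TN$.*

*(a) $\mathbf S\preceq O(m^2)\,\boldsymbol\Sigma_k$.*

*(b) If $\zeta\in X$ has distance at least $\varepsilon$ from $\mathbb R\cup\Omega_0$, then $e^{-2V_k(\zeta)}\mathbf R(\zeta)^*\mathbf R(\zeta)\preceq O_\varepsilon(m^2)\,\boldsymbol\Sigma_k$.*

*(c) There is a measure $\nu$ of mass at most one, carried by the points of $X$ at distance at least $1/m$ from $\partial\Omega$, such that*

$$\boldsymbol\Sigma_k\preceq e^{o(N)}\Big(\mathbf S+\int e^{-2V_k}\mathbf R^*\mathbf R\,d\nu\Big).$$

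**Lemma 3.6** (Generic Noise Is Balanced). *Under Assumption 3.2, with probability $1-O(1/m)$, we have $\|\mathbf Y(\zeta)\|\le e^{U(\zeta)+o(N)}$ uniformly on each fixed compact subset of $\overline\Omega\setminus\Lambda$.*

## 4 How Do Learning Dynamics Shape Posterior Collapse?

### 4.1 General Schedules

**Definition 4.1** (Remaining Collapse). *Write $I(\sigma)=\iint G\,d\sigma\,d\sigma$ for the Green energy. Define*

$$\Delta_k=\sup_\sigma\Big\{2\int(U-V_k)\,d\sigma-I(\sigma)\Big\},\tag{6}$$

*where $\sigma$ ranges over positive measures on $X$ with finite energy and mass at most $N$.*

The quantity $\Delta_k$ is nonnegative and non-increasing in $k$. It depends on the noise only through $r$. Our main result is proven in Appendices B.1 and B.2.

**Theorem 4.2** (Collapse Profile). *Under Assumption 3.1, uniformly over noise covariances, schedules and $0\le k\le TN$,*

$$\ln\det\boldsymbol\Sigma_k-\ln\det\boldsymbol\Sigma_\infty\ \ge\ r\Delta_k-o(m^2/r).$$

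*If Assumption 3.2 also holds, then with probability $1-O(1/m)$, simultaneously for all schedules and all $0\le k\le TN$,*

$$\ln\det\boldsymbol\Sigma_k-\ln\det\boldsymbol\Sigma_\infty\ =\ r\Delta_k+o(m^2/r).$$

**Corollary 4.3** (Size and Speed). *Let $G_0$ be the Green function of $\Omega_0$, and extend $G-G_0$ continuously to the diagonal. Then*

$$r\Delta_0=\frac1r\sum_{i,j}(G-G_0)(\lambda_i,\lambda_j)\asymp\frac{m^2}r,\qquad0\le r\Delta_0-r\Delta_k=O(km).$$

*Hence, for generic noise, a vanishing fraction of the collapse occurs in the first $o(m/r)$ steps, whatever the schedule.*

### 4.2 Step Decay

For step decay, $V_k(\zeta)=k\rho(\eta_\infty\zeta)$ on $X$. This overtakes $U$ along the whole of the old stability boundary at time

$$k_*=\sup_{\zeta\in\partial\Omega_0\setminus\{0\}}\frac{U(\zeta)}{\rho(\eta_\infty\zeta)}.\tag{7}$$

The next theorem (Appendix B.3) shows that the collapse ends there.

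**Theorem 4.4** (Cutoff after Learning Rate Decay). *Consider step decay under Assumption 3.1, and fix $\delta\in(0,1)$. Then $k_*\asymp m/r$, and the following hold for large $m$.*

*(i) For every noise covariance and all $k\le(1-\delta)k_*$,*

$$\ln\det\boldsymbol\Sigma_k-\ln\det\boldsymbol\Sigma_\infty\ge c_\delta\,m^2/r,\qquad d_{\rm TV}(\mathcal Q_k,\mathcal Q_\infty)=1-o(1).$$

*(ii) Under Assumption 3.2, with probability $1-O(1/m)$, for all $k\ge(1+\delta)k_*$,*

$$\|\boldsymbol\Sigma_\infty^{-1/2}\boldsymbol\Sigma_k\boldsymbol\Sigma_\infty^{-1/2}-\mathbf I\|\le e^{-c_\delta k},\qquad d_{\rm TV}(\mathcal Q_k,\mathcal Q_\infty)=o(1).$$

The cutoff time can be estimated without the conformal map (Appendix B.4).

**Proposition 4.5** (Relaxation Times Add Up). *Let $\tau_i=2(1-\mu)/(\eta_\infty\lambda_i)$. Then*

$$k_*\ge\frac1r\sum_i\Big(\tau_i-\frac{1+\mu}{1-\mu}\Big)_+.$$

*If $(\eta_0+\eta_\infty)\lambda_+\le(1-\sqrt\mu)^2$, then $k_*\le\frac1r\sum_i\tau_i$. If in addition $\mu=0$, then $k_*=\frac1r\sum_i(\tau_i-1)$ exactly. In all cases,*

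$$k_*=\frac{2(1-\mu)}{\eta_\infty r}\operatorname{Tr}(\mathbf H^{-1})+O(m/r),$$

*with an implied constant independent of $\lambda_-$.*

**Remark 4.6.** The trace term dominates when the Hessian has many flat directions. A flat mode has relaxation time approximately $\tau_i/2$. The posterior therefore behaves as though its modes had to relax in sequence, $r$ at a time. Theorem 4.4 also says that generic noise is asymptotically the fastest noise of its rank.

**Remark 4.7.** The log-determinant term in (2) rises over a period of order $m/r$, although the Hessian and the noise are held fixed. A prolonged rise of this term thus requires no sharpening of the landscape. Nor does it imply that robustness is deteriorating. By Lemma 3.3, the posterior mean of any Lipschitz robust risk converges at a dimension-free exponential rate.

**Remark 4.8.** These are results about model (1), with constant noise covariance. The slow phase takes place in directions whose relative variance is exponentially small in $m/r$. Full-rank or state-dependent perturbations of the noise may cut it short, and we prove nothing about them. Since $m^2/r$ is typically far above the sample size, the results also do not yield usable robustness certificates.

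## 5 A Worked Example

For plain SGD the stability regions are discs, and at real points

$$G(\lambda,\lambda')=\ln\frac{\lambda+\lambda'-\eta_\infty\lambda\lambda'}{|\lambda-\lambda'|}.\tag{8}$$

For generic noise, the total collapse is therefore

$$\ln\frac{\det\boldsymbol\Sigma_0}{\det\boldsymbol\Sigma_\infty}=\frac{1+o(1)}r\sum_{i,j}\ln\frac{\lambda_i+\lambda_j-\eta_\infty\lambda_i\lambda_j}{\lambda_i+\lambda_j-\eta_0\lambda_i\lambda_j}.$$

The commuting model gives approximately $m\ln(\eta_0/\eta_\infty)$ for small rates.

Take equally spaced eigenvalues in $[1,2]$ and drop the rate from $0.1$ to $0.01$. The excess loss shrinks by a factor $e$ at least every 50 steps. In contrast, $k_*\sim(200\ln2-1)\,m/r\approx137.6\,m/r$. At $m/r=200$, this asymptotic formula gives about 27,500 steps.

## 6 Conclusion

Under low-rank noise, a learning rate decay changes the loss quickly and the volume of the posterior slowly. We determined the slow process to leading order and located its end after a single drop. The width of the cutoff window, schedules with warm restarts, and state-dependent noise remain open.

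## A Proofs of the Results in Section 3

### A.1 Response Polynomials and Proof of Lemma 3.3

We use the classical formula

$$\rho(u)=-\int\ln|u-x|\,d\omega(x),\tag{9}$$

where $\omega$ is the arcsine law on $[(1-\sqrt\mu)^2,(1+\sqrt\mu)^2]$, or the point mass at $1$ if $\mu=0$. Note also that $|z(u)|\ge\sqrt\mu$.

Fix $k$ and put $e_j=\eta_{k-j}$. This sequence is non-decreasing and equals $\eta_0$ for $j\ge k$. Define polynomials in $\lambda$ by

$$f_{-1}=0,\quad\alpha_0=1,\quad f_j=\mu f_{j-1}+e_j\alpha_j,\quad\alpha_{j+1}=\alpha_j-\lambda f_j.\tag{10}$$

Induction on $j$ in (1) gives

$$\boldsymbol x_k=\alpha_j(\mathbf H)\boldsymbol x_{k-j}-\mu f_{j-1}(\mathbf H)\boldsymbol h_{k-j}-\sum_{l<j}f_l(\mathbf H)\boldsymbol\xi_{k-1-l}.$$

By stability we may let $j\to\infty$:

$$\boldsymbol x_k=-\sum_{j\ge0}f_j(\mathbf H)\boldsymbol\xi_{k-1-j},\qquad\|v\|_k^2:=v^*\boldsymbol\Sigma_kv=\sum_{j\ge0}\|\mathbf L^\top f_j(\mathbf H)v\|^2.\tag{11}$$

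For a constant rate $\eta$, the solution of (10) is $\eta\psi_j(\eta\lambda)$, where, with $z=z(u)$,

$$\psi_j(u)=\frac{z^{j+1}-(\mu/z)^{j+1}}{z-\mu/z},\qquad|\psi_j(u)|\le(j+1)|z|^j.$$

Write $f_j^\infty(\lambda)=\eta_\infty\psi_j(\eta_\infty\lambda)$ for the polynomials that represent $\boldsymbol\Sigma_\infty$. For any schedule,

$$f_{k+l}(\lambda)=f_k(\lambda)\psi_l(\eta_0\lambda)-\mu f_{k-1}(\lambda)\psi_{l-1}(\eta_0\lambda),\qquad l\ge0.\tag{12}$$

For step decay, $f_j=f_j^\infty$ for $j<k$, and $f_k$ is a bounded combination of $f_{k-1}$ and $f_{k-2}$. So for $k\ge2$ and $\zeta$ in a compact set $K\subset\Omega_0$,

$$\sum_{j\ge k}\big(|f_j(\zeta)|^2+|f_j^\infty(\zeta)|^2\big)\lesssim_Kk^2\,|z(\eta_\infty\zeta)|^{2(k-2)}.\tag{13}$$

**Proof of Lemma 3.3.** We have $(\boldsymbol\Sigma_k)_{ii}=\mathbf C_{ii}\sum_jf_j(\lambda_i)^2$, and the sum is at least $\eta_\infty^2$. The same holds for $\boldsymbol\Sigma_\infty$. Thus (13) with $K=\Lambda$ proves the trace estimate. It also proves the commuting estimate, after simultaneous diagonalization. Using the same noise in the two series (11) gives the $W_2$ estimate. ∎

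For nonreal $\zeta$, let $y_t$ be the scalar noiseless solution of (1) with curvature $\zeta$ and $y_t=z(\eta_0\zeta)^t$ for $t\le0$.

**Lemma A.1.** *For $\zeta$ in a fixed bounded set with $|\operatorname{Im}\zeta|\ge\varepsilon$, and all $j,t\ge0$,*

$$\ln|f_j(\zeta)|=-\sum_{l<j}\rho(e_l\zeta)+O_\varepsilon(1),\qquad\ln|y_t|=-\sum_{s=1}^t\rho(\eta_s\zeta)+O_\varepsilon(1).$$

*Moreover, uniformly for $\zeta\in\overline\Omega$ and $j\le k\le TN$,*

$$|f_j(\zeta)|\le\exp\Big(-\sum_{l<j}\rho(e_l\zeta)+o(N)\Big).\tag{14}$$

**Proof.** By symmetry assume $\operatorname{Im}\zeta\le-\varepsilon$. The ratios $q_n=f_{n+1}/f_n$ and $q_n=y_n/y_{n-1}$ both obey $q_n=M_n(q_{n-1})$, where $M_n(w)=a_n-b_n/w$. In the two cases, respectively,

$$a_n=\mu+\frac{e_{n+1}}{e_n}-e_{n+1}\zeta,\qquad b_n=\frac{\mu e_{n+1}}{e_n},\qquad q_0=a_0;$$

$$a_n=1+b_n-\eta_n\zeta,\qquad b_n=\frac{\mu\eta_n}{\eta_{n-1}},\qquad q_0=z(\eta_0\zeta).$$

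Let $z_n=z(e_n\zeta)$ or $z_n=z(\eta_n\zeta)$, respectively. The equation $z+\mu/z=1+\mu-\eta\zeta$ and the bound $|z|^2\ge\mu$ give $\operatorname{Im}z_n\ge\eta_\infty\varepsilon$. Also $\operatorname{Im}a_n\ge\eta_\infty\varepsilon$ and $b_n\ge0$. Hence $q_n$, $z_n$ and $M_n(z_{n-1})$ stay in a compact subset of the upper half-plane depending only on $\varepsilon$. The schedule has bounded total variation, so $\sum_n|M_n(z_{n-1})-z_n|=O_\varepsilon(1)$.

Put $d(w,w')=|w-w'|/\sqrt{\operatorname{Im}w\operatorname{Im}w'}$. We have

$$|M_nw-M_nw'|=\frac{b_n|w-w'|}{|ww'|},\qquad\operatorname{Im}M_nw=\operatorname{Im}a_n+\frac{b_n\operatorname{Im}w}{|w|^2}.$$

So $M_n$ contracts $d$ by a factor $\theta_\varepsilon<1$ on the compact set. As $d$ is Lipschitz there,

$$d(q_n,z_n)\le\theta_\varepsilon\,d(q_{n-1},z_{n-1})+O_\varepsilon\big(|M_n(z_{n-1})-z_n|\big).$$

Summing gives $\sum_n|q_n-z_n|=O_\varepsilon(1)$, which proves both asymptotic formulas.

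In particular, $f_j$ has only real zeros, so $|f_j(x+iy)|$ is non-decreasing in $|y|$. If $\mu>0$, move $\zeta$ away from the real axis by $\varepsilon$, use the uniform continuity of $\rho$, and let $\varepsilon\to0$ slowly. This gives (14). If $\mu=0$, then (14) follows from $f_j=e_j\prod_{l<j}(1-e_l\zeta)$. ∎

### A.2 Proof of Lemma 3.4

*Comparison of covariances.* Let $\mathcal H$ be the Hardy space of $\Omega$ with orthonormal basis $(\varphi^j)_{j\ge0}$. Each coordinate of $f\mapsto\mathbf L^\top f(\mathbf H)v$ is a bounded functional on $\mathcal H$. Their squared norms sum to $\|v\|_{\mathbf S}^2:=v^*\mathbf Sv$.

Parametrize $\partial\Omega$ by $\eta_\infty\zeta=1+\mu-z-\mu/z$ with $z=e^{i\theta}$. The polynomials $\psi_j(\eta_\infty\zeta)$ are orthogonal for the measure $|z-\mu/z|^2d\theta/2\pi$, with squared norms $1+\mu^{2j+2}$. This measure defines an equivalent norm on $\mathcal H$, and polynomials are dense in $\mathcal H$. Hence $\sum_j|\ell(f_j^\infty)|^2\asymp\|\ell\|^2$ for every bounded functional $\ell$. By (11), $\boldsymbol\Sigma_\infty\asymp\mathbf S$.

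For later use, put $\mathbf R^0(\zeta)=\mathbf L^\top(\zeta\mathbf I-\mathbf H)^{-1}$. The function $\frac1{\zeta-\lambda}-\frac{\varphi'(\zeta)}{\varphi(\zeta)-\varphi(\lambda)}$ is analytic near $\overline\Omega\times\overline\Omega$, so its $\mathcal H$-norm in $\lambda$ is bounded. Therefore

$$\|\mathbf R^0(\zeta)v-\varphi'(\zeta)\mathbf R(\zeta)v\|\lesssim\|v\|_{\mathbf S},\qquad|\varphi'(\zeta)|\asymp1\qquad(\zeta\in\overline\Omega\setminus\Lambda).\tag{15}$$

*The identity.* Set $\mathbf A=\mathbf S^{1/2}\boldsymbol\Phi\mathbf S^{-1/2}$ and $\mathbf B=\mathbf L^\top\mathbf S^{-1/2}$. The equation $\mathbf S=\boldsymbol\Phi\mathbf S\boldsymbol\Phi+\mathbf C$ says that $\mathbf A^\top\mathbf A+\mathbf B^\top\mathbf B=\mathbf I$. We can therefore complete to an orthogonal matrix

$$\mathbf O=\begin{bmatrix}\mathbf A&\mathbf E\\\mathbf B&\mathbf F\end{bmatrix}.$$

With $p=\varphi(\zeta)$, we have $\mathbf Y=\mathbf B(p\mathbf I-\mathbf A)^{-1}$. Define $\boldsymbol\Psi=\mathbf Y\mathbf E+\mathbf F$. Then $[\mathbf Y\ \ \mathbf I]\,\mathbf O=[p\mathbf Y\ \ \boldsymbol\Psi]$, and orthogonality gives the first part of (5).

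By Schur complementation, $\mathbf O-\operatorname{diag}(p\mathbf I,\mathbf 0)$ has determinant $\det(\mathbf A-p\mathbf I)\det\boldsymbol\Psi$. Multiplication by $\mathbf O^\top$ shows that this determinant also equals $\pm\det(\mathbf I-p\mathbf A)$. This gives $|\det\boldsymbol\Psi|=e^{rU}$.

*The boundary estimate.* By (5), all singular values of $\boldsymbol\Psi$ are at least one. Hence $(1-|p|^2)\|\mathbf Y\|^2\le e^{2rU}-1$. Near $\partial\Omega$ we have $rU=O(m(1-|p|))$, which proves the estimate. It extends to $\partial\Omega$ by continuity. ∎

### A.3 Proof of Lemma 3.5

*Part (a).* Define a bounded operator on $\ell^2(\mathbb N_0)$, with the convention $g_{-1}=0$, by

$$(\mathcal Jg)_j=\frac{g_j-\mu g_{j-1}}{e_j}-\frac{g_{j+1}-\mu g_j}{e_{j+1}}.$$

By (10), for $\lambda\in\Lambda$ the sequence $(f_j(\lambda))_j$ is an eigenvector with eigenvalue $\lambda$.

We claim that the numerical range of $\mathcal J$ lies in $\overline\Omega$. Take $\|g\|=1$. Put $c_j=\eta_\infty/e_j\le1$, $d_j=g_j-g_{j-1}$ and $s_j=g_j+g_{j-1}$. Define real numbers $A,B,t,y$ by

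$$A=\tfrac12\sum c_j|d_j|^2,\qquad B=\tfrac12\sum c_j|s_j|^2,\qquad t+iy=\tfrac12\sum c_js_j\bar d_j.$$

Then $t=\frac12\sum(c_j-c_{j+1})|g_j|^2\ge0$, $A+B\le2-2t$, and $y^2\le AB$. Summation by parts gives

$$\eta_\infty\langle\mathcal Jg,g\rangle=(1+\mu)x+i(1-\mu)y,\qquad x=A+\tfrac{1-\mu}{1+\mu}\,t.$$

Since $x\ge A$ and $2-x\ge B$, we get $y^2\le x(2-x)$. By (3), this proves the claim.

The theorem of Crouzeix and Palencia (2017) states that, for a bounded Hilbert space operator and a polynomial $f$, the norm of $f(\mathcal J)$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range. For $a\le r$, let $g^a_j=(\mathbf L^\top f_j(\mathbf H)v)_a$, so that $\sum_a\|g^a\|^2=\|v\|_k^2$. The zeroth coordinate of $f(\mathcal J)g^a$ is $e_0(\mathbf L^\top f(\mathbf H)v)_a$. Hence

$$|(\mathbf L^\top f(\mathbf H)v)_a|\lesssim\|g^a\|\sup_\Omega|f|.$$

By polynomial approximation, this applies to $F_a=\sum_j\overline{(\mathbf L^\top\boldsymbol\Phi^jv)_a}\,\varphi^j$. On $\partial\Omega$, Lemma 3.4 gives $|F_a|=|(\mathbf Rv)_a|\lesssim\sqrt m\,\|v\|_{\mathbf S}$. Therefore

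$$\|v\|_{\mathbf S}^2=\sum_a(\mathbf L^\top F_a(\mathbf H)v)_a\lesssim\sqrt{mr}\,\|v\|_{\mathbf S}\|v\|_k,$$

which proves (a).

*Part (b).* The trajectory $y_t$ also solves (1) at curvature $\lambda\in\Lambda$, with forcing $\xi_t=(\zeta-\lambda)y_t$. It decays geometrically as $t\to-\infty$, because $|z(\eta_0\zeta)|\ge1+c_\varepsilon$. The series in (11) therefore gives

$$\frac1{\lambda-\zeta}=\sum_{j\ge0}\frac{y_{k-1-j}}{y_k}f_j(\lambda).$$

By Lemma A.1, the squared moduli of the coefficients sum to $O_\varepsilon\big((k+1)e^{2V_k(\zeta)}\big)$. Cauchy–Schwarz yields $\|\mathbf R^0(\zeta)v\|^2\lesssim_\varepsilon me^{2V_k(\zeta)}\|v\|_k^2$. Now apply (15) and part (a).

*Part (c).* For $0\le j\le k$, let $\Gamma_j=\partial\Omega(e_j)$. This contour encloses $\Lambda$. On it, $\rho(e_l\zeta)\ge0$ for $l<j$ and $\rho(e_l\zeta)\le0$ for $l\ge j$. Thus (14) reads $|f_j|\le e^{-V_k+o(N)}$ on $\Gamma_j$. Since $\mu e^{\rho}\le1$ for $\mu>0$, the same bound holds for $\mu|f_{k-1}|$ on $\Gamma_k$.

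Use Cauchy's formula

$$\mathbf L^\top f_j(\mathbf H)v=\frac1{2\pi i}\oint_{\Gamma_{\min(j,k)}}f_j(\zeta)\mathbf R^0(\zeta)v\,d\zeta.$$

For $j\ge k$, insert (12). On $\Gamma_k$, parametrized by $|z|=1$, we have

$$\psi_l(\eta_0\zeta)\,d\zeta=-\big(z^{l+1}-(\mu/z)^{l+1}\big)\frac{dz}{\eta_0z},$$

so Bessel's inequality controls the sum of squares over $l$. Altogether,

$$\|v\|_k^2\le e^{o(N)}\sum_{j=0}^k\oint_{\Gamma_j}e^{-2V_k}\|\mathbf R^0v\|^2\,|d\zeta|.$$

Replace $\mathbf R^0$ by $\mathbf R$ using (15). By Lemma 3.4, the points within $1/m$ of $\partial\Omega$ contribute at most $e^{o(N)}\|v\|_{\mathbf S}^2$. Let $\nu$ be the sum of the remaining arclength measures, divided by the total length of the contours. That length is $O(N)$, so (c) follows. ∎

### A.4 Proof of Lemma 3.6

Rescaling the rows of $\mathbf L$ leaves $\mathbf Y\mathbf Y^*$ unchanged, so take them to be unit vectors $u_i$. Write $p_i=\varphi(\lambda_i)$, $\kappa_i=(p_i^j)_{j\ge0}$ and $b_i(p)=(p-p_i)/(1-p_ip)$. Then $\mathbf S$ is the Gram matrix of the vectors $\kappa_i\otimes u_i$.

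*Step 1: Bounding the coordinates.* The squared distance from $\kappa_i\otimes u$ to the span of the other $m-1$ vectors is a quadratic form $u^\top\mathbf M_iu$. The matrix $\mathbf M_i$ is independent of $u_i$. Projecting $\kappa_j$ and $\kappa_l$ orthogonally to $\kappa_i$ multiplies their inner product by $b_i(p_j)b_i(p_l)$.

Consider the Gram determinant of the other $m-1$ vectors together with $\kappa_i$ tensored with the standard basis of $\mathbb R^r$. Taking Schur complements in the two possible orders gives

$$\det\mathbf M_i=(1-p_i^2)^{-r}\prod_{j\ne i}b_i(p_j)^2\ge e^{-2rU_i},\qquad U_i:=\frac1r\sum_{j\ne i}G(\lambda_i,\lambda_j).$$

So $\mathbf M_i$ has an eigenvalue of at least $e^{-2U_i}$. The component of $u_i$ along the corresponding eigenvector has modulus below $m^{-3}$ with probability $O(\sqrt r\,m^{-3})$. By a union bound, with probability $1-O(1/m)$,

$$|v_i|\le m^3e^{U_i}\|v\|_{\mathbf S}\qquad\text{for all }i\text{ and }v.\tag{16}$$

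*Step 2: The maximum principle.* Order the eigenvalues increasingly, let $J=\{r,2r,\dots\}\cap[1,m]$, and put $B(\zeta)=\prod_{j\in J}b_j(\varphi(\zeta))$. For $g$ of bounded variation on $\Lambda$,

$$\Big|\sum_{j\in J}g(\lambda_j)-\frac1r\sum_{j=1}^mg(\lambda_j)\Big|\le\sup|g|+\operatorname{Var}g.$$

Taking $g=G(\zeta,\cdot)$ gives $-\ln|B|=U+O(1)$ on each fixed compact subset of $\overline\Omega\setminus\Lambda$. Next take $g=\min\{G(\lambda_i,\cdot),M\}$. By Assumption 3.2, the truncation costs $o(N)$ if $M\to\infty$ slowly. Hence $|B(\lambda_i)|\le e^{-U_i+o(N)}$ uniformly in $i$.

The vector-valued function

$$B(\zeta)\mathbf R(\zeta)v-\sum_i\frac{B(\lambda_i)v_iu_i}{\varphi(\zeta)-p_i}$$

is analytic on $\overline\Omega$. By (16), the sum has norm at most $e^{o(N)}\|v\|_{\mathbf S}$ away from $\Lambda$. By Lemma 3.4, the first term satisfies this bound on $\partial\Omega$. The maximum principle now gives $\|B\mathbf Rv\|\le e^{o(N)}\|v\|_{\mathbf S}$ away from $\Lambda$. Dividing by $|B|$ completes the proof. ∎

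## B Proofs of the Results in Section 4

### B.1 Discretizing the Energy

For points $\zeta_1,\dots,\zeta_n\in X$, put

$$\mathcal E=2\sum_a(U-V_k)(\zeta_a)-\sum_{a\ne b}G(\zeta_a,\zeta_b),\qquad\mathbf P=\Big[\frac1{1-\varphi(\zeta_a)\overline{\varphi(\zeta_b)}}\Big]_{a,b}.$$

Cauchy's determinant formula gives

$$\det\mathbf P\,\prod_ae^{2(U-V_k)(\zeta_a)}=e^{\mathcal E}\prod_a\big(1-|\varphi(\zeta_a)|^2\big)^{-1}.\tag{17}$$

**Lemma B.1.** *(a) For small $\varepsilon>0$, there are $n\le N$ points of $X$, at distance at least $c\varepsilon^2$ from $\mathbb R\cup\Omega_0\cup\partial\Omega$, with $\mathcal E\ge\Delta_k-O(\sqrt\varepsilon N^2+N)$.*

*(b) If $k\le TN$, any $n\le N$ points of $X$ at distance at least $1/m$ from $\partial\Omega$ satisfy $\mathcal E\le\Delta_k+O(N\ln m)$.*

**Proof.** Let $X_\varepsilon$ be the set of points of $X$ at distance at least $\sqrt\varepsilon$ from $\partial\Omega$. Let $\iota$ move each point vertically away from the real axis by $\varepsilon$, with real points moving upward. By (3), $\iota(X_\varepsilon)$ has the separation required in (a).

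On $X_\varepsilon$, this shift does not increase $V_k$, by (9), and it changes $U$ by $O(\varepsilon N)$. It increases $G$ by at most $O(\sqrt\varepsilon)$. Indeed, $\iota$ does not decrease distances, and $G(\zeta,\zeta')+\ln|\zeta-\zeta'|$ has gradient $O(\varepsilon^{-1/2})$ along the shift.

(a) Take $\sigma$ within $1$ of the supremum in (6). Restrict it to $X_\varepsilon$ and push it forward by $\iota$. Since $U=O(\sqrt\varepsilon N)$ on $X\setminus X_\varepsilon$ and $G,V_k\ge0$, the objective falls by at most $O(\sqrt\varepsilon N^2)$. Call the new measure $\sigma'$ and its mass $s$. If $s=0$, take no points. Otherwise draw $n=\lfloor s\rfloor$ independent points from $\sigma'/s$. Then

$$\mathbb E\,\mathcal E=\frac{2n}s\int(U-V_k)\,d\sigma'-\frac{n(n-1)}{s^2}I(\sigma')\ge2\int(U-V_k)\,d\sigma'-I(\sigma')-2\sup_XU.$$

Since $\sup_XU=O(N)$, some realization has the stated property.

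(b) Shift the points with $\varepsilon=m^{-2}$, which lowers $\mathcal E$ by at most $O(N)$. Replace each shifted point by the uniform probability measure on the circle of radius $\varepsilon^3$ around it. These circles lie in $X$. The mean of $U$ on each equals its central value. The mean of $V_k$ differs from its central value by $O(k\varepsilon^2)$, by (9). Mutual energies do not increase, by superharmonicity, and each self-energy is $O(\ln m)$. The sum of these measures is admissible in (6), which proves (b). ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

By Lemma 3.4, $\ln\det\mathbf S=\ln\det\boldsymbol\Sigma_\infty+O(m)$. Also $rN^2\asymp mN\asymp m^2/r$ and $m\ln m=o(mN)$.

*Lower bound.* Take the points of Lemma B.1(a). Let $\mathcal Y$ be the $nr\times m$ matrix with blocks $e^{-V_k(\zeta_a)}\mathbf Y(\zeta_a)$. Lemma 3.5(a,b) gives

$$\boldsymbol\Sigma_k\succeq c_\varepsilon m^{-3}\,\mathbf S^{1/2}(\mathbf I+\mathcal Y^*\mathcal Y)\mathbf S^{1/2}.$$

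Let $\mathcal D$ be block diagonal with blocks $e^{-V_k(\zeta_a)}\boldsymbol\Psi(\zeta_a)$. Since $V_k\ge0$ and $\|\mathbf P\|=O_\varepsilon(m)$, identity (5) implies

$$\mathcal D(\mathbf P\otimes\mathbf I_r)\mathcal D^*\preceq O_\varepsilon(m)\,(\mathbf I+\mathcal Y\mathcal Y^*).$$

By (5) and (17), the left side has determinant at least $e^{r\mathcal E}$. As $nr\le2m$ and $\det(\mathbf I+\mathcal Y\mathcal Y^*)=\det(\mathbf I+\mathcal Y^*\mathcal Y)$, we obtain

$$\ln\det\boldsymbol\Sigma_k-\ln\det\mathbf S\ge r\Delta_k-O(\sqrt\varepsilon\,mN)-O_\varepsilon(m\ln m).$$

Let $m\to\infty$ and then $\varepsilon\to0$.

*Upper bound.* Work on the event of Lemma 3.6, which depends on neither $k$ nor the schedule. With $\nu$ from Lemma 3.5(c), now define $\mathcal Y:\mathbb C^m\to L^2(\nu;\mathbb C^r)$ by $\mathcal Yv=e^{-V_k}\mathbf Yv$. That lemma gives

$$\det\boldsymbol\Sigma_k\le e^{o(mN)}\det\mathbf S\,\det(\mathbf I+\mathcal Y\mathcal Y^*).$$

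Let $\mathcal T$ be the positive trace-class operator on $L^2(\nu)$ with kernel

$$\frac{e^{(U-V_k)(\zeta)}\,e^{(U-V_k)(\zeta')}}{1-\varphi(\zeta)\overline{\varphi(\zeta')}},$$

and let $t_1\ge t_2\ge\cdots$ be its eigenvalues. By (5), $\mathcal Y\mathcal Y^*\preceq\mathcal M(\mathcal T\otimes\mathbf I_r)\mathcal M^*$, where $\mathcal M$ is multiplication by $e^{-U}\boldsymbol\Psi$. Since $\|\boldsymbol\Psi\|^2\le1+\|\mathbf Y\|^2$, Lemma 3.6 gives $\|\mathcal M\|\le e^{o(N)}$.

The rank of $\mathcal Y$ is at most $rN$. The min-max principle therefore yields

$$\det(\mathbf I+\mathcal Y\mathcal Y^*)\le e^{o(mN)}\prod_{j\le N}(1+t_j)^r\le e^{o(mN)}\max_{0\le n\le N}(t_1\cdots t_n)^r.$$

Now $t_1\cdots t_n\le\operatorname{Tr}\wedge^n\mathcal T$. By Fredholm's formula, this trace is $1/n!$ times the integral of (17) against $\nu^{\otimes n}$. Lemma B.1(b) bounds it by $\exp(\Delta_k+O(N\ln m))$. This proves the theorem. ∎

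**Proof of Corollary 4.3.** Let $\sigma_0$ be $1/r$ times the sum of the harmonic measures of $\Omega_0$ seen from the $\lambda_i$. It has mass $m/r$ and arclength density $O(N)$. Its Green potential equals $U$ on $X$, because $G(\zeta,\cdot)$ is harmonic in $\Omega_0$ for $\zeta\in X$. Hence

$$2\int U\,d\sigma-I(\sigma)=I(\sigma_0)-I(\sigma-\sigma_0).$$

Green energy is nonnegative on signed measures of finite energy (Saff and Totik, 1997, Chapter II). Therefore

$$\Delta_0=I(\sigma_0)=\int U\,d\sigma_0=\frac1{r^2}\sum_{i,j}(G-G_0)(\lambda_i,\lambda_j).$$

The function $G-G_0$ is positive and continuous on $\Lambda^2$, so $\Delta_0\asymp N^2$. Testing (6) with $\sigma_0$ gives $\Delta_0-\Delta_k\le2\int V_k\,d\sigma_0$. This is $O(kN)$ by (9) and the density bound. The last assertion follows from Theorem 4.2. ∎

### B.3 Proof of Theorem 4.4

Write $\rho_\infty(\zeta)=\rho(\eta_\infty\zeta)$ and $D(\zeta,\lambda)=G(\zeta,\lambda)/\rho_\infty(\zeta)$. The numerator and denominator extend harmonically across $\partial\Omega$ and vanish there with positive inward derivatives. So $D$ extends continuously to $(\overline\Omega\setminus\Lambda)\times\Lambda$, with $D(0,\lambda)>0$. Consequently $k_*\asymp N$, and the functions $U/(N\rho_\infty)$ are equicontinuous near $\partial\Omega_0$, uniformly over spectra.

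*Part (i).* By equicontinuity, $U/\rho_\infty\ge(1-\delta/2)k_*$ on an arc of $\partial\Omega_0$ whose length and distance from $0$ are at least $c_\delta$. On this arc,

$$U-k\rho_\infty\ge\delta U/2\ge c_\delta N.$$

Test (6) with a small multiple of $N$ times arclength on the arc. This gives $\Delta_k\ge c_\delta N^2$. Theorem 4.2, with $T$ large enough, then gives the determinant bound.

If $s_i$ are the eigenvalues of $\boldsymbol\Sigma_\infty^{-1}\boldsymbol\Sigma_k$, the Hellinger affinity bound gives

$$1-d_{\rm TV}(\mathcal Q_k,\mathcal Q_\infty)\le\prod_i\Big(\frac{2\sqrt{s_i}}{1+s_i}\Big)^{1/2}\le2^{m/2}\prod_is_i^{-1/4}\to0.$$

*Part (ii).* Shrink $\partial\Omega_0$ slightly towards its centre, to a contour $\Gamma\subset\Omega_0$ that encloses $\Lambda$. By equicontinuity we can choose $\Gamma$, independently of $m$, so that $U\le(1+\delta/2)k_*\rho_\infty$ on it. Also $\rho_\infty\ge c_\delta$ on $\Gamma$.

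The series (11) for $\boldsymbol\Sigma_k$ and $\boldsymbol\Sigma_\infty$ agree for $j<k$. Apply Cauchy's formula on $\Gamma$ to the remaining terms. By (13), (15) and Lemma 3.6,

$$|v^*(\boldsymbol\Sigma_k-\boldsymbol\Sigma_\infty)v|\lesssim_\delta k^2e^{o(N)}\sup_\Gamma e^{2U-2(k-2)\rho_\infty}\,\|v\|_{\mathbf S}^2.$$

For $k\ge(1+\delta)k_*$ and large $m$, this is at most $e^{-c_\delta k}\,v^*\boldsymbol\Sigma_\infty v$. Thus $\mathrm{KL}(\mathcal Q_k\|\mathcal Q_\infty)=O(me^{-2c_\delta k})$, which tends to zero because $k\gtrsim N\gg\ln m$. Pinsker's inequality finishes the proof. ∎

### B.4 Proof of Proposition 4.5

Write $\eta=\eta_\infty$ and $\tau=2(1-\mu)/(\eta\lambda)$. Recall that $k_*=\max_{\zeta\in\partial\Omega_0}\frac1r\sum_iD(\zeta,\lambda_i)$.

*Lower bound.* By (3), $\Omega$ contains the disc $\{2\operatorname{Re}\zeta>s|\zeta|^2\}$ with $s=\eta(1+\mu)/(1-\mu)^2$. The Green function of this disc is (8) with $s$ in place of $\eta_\infty$. For $\lambda<2/s$ and $x\downarrow0$, domain monotonicity gives $G(x,\lambda)\ge x(2/\lambda-s)+O(x^2)$. Since $\rho(\eta x)=\eta x/(1-\mu)+O(x^2)$, we obtain

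$$D(0,\lambda)\ge\Big(\tau-\frac{1+\mu}{1-\mu}\Big)_+.$$

This is trivial for $\lambda\ge2/s$. Summing over the eigenvalues proves the lower bound.

*Upper bound.* Suppose $(\eta_0+\eta)\lambda\le(1-\sqrt\mu)^2$, which implies $\tau\ge1$. Put $a=1+\mu-\eta\lambda$ and

$$b(z)=\frac{z^2-az+\mu}{1-az+\mu z^2},\qquad\zeta(z)=\frac{(1-z)(1-\mu/z)}\eta.$$

Then $b$ is a Blaschke product with numerator $\eta z(\lambda-\zeta(z))$.

If $\mu>0$, then $\zeta(z)$ maps the annulus $\mu<|z|<1$ onto $\Omega$, and both boundary circles onto $\partial\Omega$. The function $G(\zeta(z),\lambda)+\ln|b(z)|$ is harmonic in the annulus and nonpositive on its boundary. Hence $G\le-\ln|b|$. If $\mu=0$, a direct computation gives $G=-\ln|b|-\rho_\infty$.

Fix $\zeta\in\partial\Omega_0\setminus\{0\}$ and let $z=z(\eta\zeta)$. We may assume $z\ne0$, since otherwise $D(\zeta,\lambda)=0$. Expanding the squares gives

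$$|b|^{-2}-1=\tau\,(|z|^{-2}-1)\cdot\frac{\frac{\lambda(1+\mu)}{2\eta}|1-z|^2+\lambda^2\operatorname{Re}z}{|\zeta-\lambda|^2}.$$

From $|z|\ge\sqrt\mu$ we get $|1-z|\le\eta|\zeta|/(1-\sqrt\mu)$. From (3) we get $2\operatorname{Re}\zeta\le\eta_0|\zeta|^2/(1-\sqrt\mu)^2$. So the numerator of the last fraction is at most

$$\frac{\lambda\eta|\zeta|^2}{(1-\sqrt\mu)^2}+\lambda^2\le\Big(1-\frac{\lambda\eta_0}{(1-\sqrt\mu)^2}\Big)|\zeta|^2+\lambda^2\le|\zeta-\lambda|^2.$$

Bernoulli's inequality now gives $|b|^{-2}\le|z|^{-2\tau}$. Hence $D(\zeta,\lambda)\le\tau$, and $D(\zeta,\lambda)\le\tau-1$ when $\mu=0$. Summing proves the upper bound and the exact formula.

Finally, any eigenvalue that violates the smallness condition lies between $(1-\sqrt\mu)^2/(\eta_0+\eta)$ and $\lambda_+$. For such eigenvalues, continuity bounds $D$ on $\partial\Omega_0$ independently of $\lambda_-$. Together with the two bounds above, this proves the general estimate. ∎
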